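# Marginal Screening in Nonparametric Classification via Weak Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking predictors by their marginal covariance with the response can miss every important variable. We show that the ranking becomes reliable once the population is conditioned on one noisy Gaussian measurement of its predictors, with random precisions of order $t$, however small.

For an arbitrary joint law of $p$ binary predictors and a binary response, the $(s/t\varepsilon)^{O(s)}$ top-ranked predictors contain $s$ whose Bayes risk is within $\varepsilon$ of that of the best $s$ among all $p$. Risks refer to the conditioned population, and the bound holds in expectation over the measurement. The exponent has the optimal order as $t\to0$, and the statement fails if the measurement is replaced by an independent random tilt. For bounded predictors of any type, we prove a similar result for the problem of allocating a budget $\tau$ of measurement precision. With the other parameters fixed, both results need only $O(\log p)$ observations.

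We also find the largest budget that $n$ observations can support, with bounded predictors and no conditioning. If $p/n\to\infty$ and $\log p=o(n/\log^2n)$, the best allocation can be matched uniformly over populations if and only if $\sqrt{2\log n}-\sqrt\tau\to\infty$.

**Key words and phrases:** Bayes rule; Best subset selection; Kernel discriminant analysis; Measurement error; Persistence; Smoothed analysis; Stochastic localization; Sure screening.

## 1 Introduction

Stefanski, Wu, and White (2014), henceforth SWW, view variable selection as the allocation of measurement error. An oracle distributes a limited amount of precision among the predictors, and those that receive none are discarded. In linear regression this gives the LASSO. In nonparametric classification it gives a sparse kernel classifier, but the optimization is nonconvex and the accompanying theory keeps the dimension fixed. A basic question remains: can nonparametric selection be carried out on very many predictors at a cost like that of the LASSO?

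Pure interactions are the obstacle. If the response is a noisy parity of $s$ predictors, no smaller set of them is informative, and the best known algorithms take time $p^{\Omega(s)}$ (Valiant, 2015). Fast methods therefore usually assume that the important variables have main effects, or are linked to main effects through a hierarchy.

We show that measurement error creates the main effects that are needed. The kernel classifier of SWW averages over the subpopulation that is consistent with a noisy reading of the predictors. In a typical such subpopulation, one pass of marginal screening reduces the selection problem to a number of variables that does not depend on $p$. We assume no sparsity, smoothness, or additivity, and we allow any dependence among the bounded predictors. The guarantee concerns the subpopulation. It is false for the population from which we start.

Section 2 describes the setting. Section 3 reviews earlier work and treats the familiar problem of choosing the best subset of binary predictors. Section 4 treats the oracle's problem for bounded predictors and gives the finite-sample results. Section 5 concludes, and all proofs are in the Appendix.

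## 2 Screening and Measurement Error

### 2.1 The Oracle's Risk

A *population* is any law $P$ of $(X,Y)\in[-1,1]^p\times\{0,1\}$. A measurement with precisions $a\in[0,\infty)^p$ reports $W_j=X_j+Z_j/\sqrt{a_j}$, where the errors $Z_j$ are independent standard normals. Equivalently, it reports the scores $h_j=a_jX_j+\sqrt{a_j}Z_j$, which are also defined when $a_j=0$. Given the scores, $(X,Y)$ has law

$$P_{a,h}(dx,dy)\ \propto\ \exp\Big\{\sum_j\big(h_jx_j-a_jx_j^2/2\big)\Big\}P(dx,dy).\tag{1}$$

We write $Q\sim K_aP$ for this random population. Its mean is $P$. Scores add, so applying $K_a$ and then $K_b$ is the same as applying $K_{a+b}$.

Let $m_\lambda$ be the conditional mean of $Y$ given a measurement with precisions $\lambda$. The oracle seeks to minimize

$$R_P(\lambda)=E\,\rho(m_\lambda),$$

where $\rho:[0,1]\to[0,1]$ is concave and $|\rho(u)-\rho(v)|\le2|u-v|^{1/2}$. The choices $\min(u,1-u)$, $u(1-u)$, and binary entropy give misclassification error, squared error, and negative log-likelihood. Define also

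$$F(\lambda)=E\,m_\lambda^2,\qquad D_j(\lambda)=E\{\operatorname{Cov}(Y,X_j\mid h)^2\},$$

where $h$ is measured with precisions $\lambda$.

**Notes.** **i)** Our $\lambda_j$ is a precision, whereas SWW use its square root for classification. **ii)** As in their oracle game, we score predictions at the contaminated predictors. Their sample likelihood (13) scores them at the error-free predictors, and we make no claim about that criterion. **iii)** The vector $\lambda_J$ is $\lambda$ with the coordinates outside $J$ set to zero. **iv)** The letters $C$ and $c$ denote positive absolute constants whose values may change.

**Lemma 1.** *For every population:*

*(a) $\partial F/\partial\lambda_j=D_j\in[0,1]$ and $|\partial^2F/\partial\lambda_j^2|\le C$. This part holds for any response in $[-1,1]$.*

*(b) If $\lambda'\le\lambda$ coordinatewise, then*
$$0\le R_P(\lambda')-R_P(\lambda)\le2\{F(\lambda)-F(\lambda')\}^{1/4}\le2\|\lambda-\lambda'\|_1^{1/4}.$$

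*(c) If $Q\sim K_aP$, then $E\,R_Q(\lambda)\le R_P(\lambda)$.*

*(d) If $\|\lambda\|_1\le\tau$, then $F(\lambda)-F(\lambda_J)\le e^{4\tau}\sum_{j\notin J}\lambda_jD_j(\lambda)$.*

### 2.2 Screening Heuristics

Let $X$ be uniform on $\{-1,1\}^p$ and let $Y=(1+X_1X_2)/2$. Every marginal covariance is zero. Under (1), however, $X_j$ has mean $\mu_j=\tanh h_j$, and

$$\operatorname{Cov}(Y,X_1\mid h)=\mu_2(1-\mu_1^2)/2\ne0.$$

A little information about $X_2$ gives $X_1$ a main effect.

With dependent predictors this is not enough, because arbitrarily many useless variables could have larger covariances. Here a second property of measurement helps. If many variables are correlated with $Y$, then their noisy readings already reveal what they have in common, and conditioning removes it. Measurement thus raises hidden covariances and lowers redundant ones.

### 2.3 Weakly Measured Populations

Fix $t\in(0,1]$. A *weakly measured population* $Q\sim M_tP$ is constructed in three steps.

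1. Draw $T,T_1,\dots,T_p$ independently and uniformly from $[0,t]$, and set $a_j=T+T_j$.
2. Draw one individual from $P$ and measure its predictors with precisions $a$, obtaining $h$.
3. Set $Q=P_{a,h}$.

The statistician receives an ordinary error-free sample from $Q$ and need not know $P$, $a$, or $h$.

Write $c_j(Q)=\operatorname{Cov}_Q(Y,X_j)$ and $A_\eta(Q)=\{j:|c_j(Q)|>\eta\}$. Let $B_L(Q)$ index the $L$ largest values of $|c_j(Q)|$, with ties broken by index. If $L\ge p$, it contains all variables.

**Lemma 2.** *If $Q\sim M_tP$, then $E\sum_jc_j(Q)^2\le1/t$. Consequently,*
$$\Pr\{A_\eta(Q)\not\subset B_L(Q)\}\le\Pr\{|A_\eta(Q)|>L\}\le1/(t\eta^2L).$$

**Notes.** **i)** The process (1) is Eldan's (2013) stochastic localization; see El Alaoui and Montanari (2022) for its interpretation as a measurement. Lemma 2 is a version of the known decorrelation property of noisy observations (Montanari, 2008; Eldan, 2020). **ii)** The word "weak" refers to each coordinate separately. When $tp$ is large, $Q$ may be far from $P$, and in general it cannot be simulated by reweighting a small sample from $P$.

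## 3 Best Subsets of Binary Predictors

It has long been known that the individually best variables need not form the best subset. Cover and Van Campenhout (1977) showed that subsets can be ordered by Bayes risk in any way compatible with inclusion. Guarantees for marginal screening accordingly assume that the important variables have marginal effects (Fan and Lv, 2008). Ruan, Liu, and Jordan (2021) recover main effects and hierarchical interactions with a kernel criterion. Comminges and Dalalyan (2012) allow general interactions but search over subsets.

The closest earlier work is in smoothed analysis. Kalai and Teng (2008) and Kalai, Samorodnitsky, and Teng (2009) showed that randomly perturbing the means of independent binary predictors exposes interactions. The example in Section 2.2 is their idea, and the second paper allows an arbitrary target function. Cornacchia, Mikulincer, and Mossel (2025) treat shifted Gaussian and product designs. Chandrasekaran and Klivans (2025) learn exactly sparse functions under Markov random fields of logarithmic degree with a perturbed external field.

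Each of these smoothed results restricts the dependence among the predictors. The next theorem allows every joint law of binary predictors and response.

### 3.1 A Screening Guarantee

Let $r_Q(S)=E_Q\,\rho\{E_Q(Y\mid X_S)\}$ be the Bayes risk of the subset $S$.

**Theorem 1.** *Let $P$ be any law on $\{-1,1\}^p\times\{0,1\}$. Let $s\ge1$, $\varepsilon\in(0,1/2]$, and $Q\sim M_tP$. If $L\ge\{s/(t\varepsilon)\}^{Cs}$, then*

$$E\Big[\min_{S\subset B_L(Q),\,|S|\le s}r_Q(S)-\min_{|S|\le s}r_Q(S)\Big]\le\varepsilon.\tag{2}$$

The benchmark in (2) is the best subset for the realized $Q$, so it may depend on the measurement. Markov's inequality gives a sure screening property: the probability that the best subset beats all others by a margin $g$, yet is not contained in $B_L(Q)$, is at most $\varepsilon/g$.

### 3.2 Sharpness and Relationship to Random Tilting

**Proposition 1.** *Take $\rho(u)=\min(u,1-u)$. In each of the following cases there are $p$ and $P$ for which the left side of (2) is at least a positive absolute constant.*

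*(a) $s\ge2$, $t\le1/16$, and $1\le L\le c\,s^{-1/2}(2t)^{-(s-1)/2}$.*

*(b) $s=2$, the values $t\in(0,1]$ and $L\ge1$ are arbitrary, and the scores in Step 2 are replaced by $h_j=\sqrt{a_j}Z_j$.*

For fixed $s\ge2$ and small fixed $\varepsilon$, part (a) and Theorem 1 show that the required screen size is $t^{-\Theta(s)}$ as $t\to0$. Part (b) shows that randomness alone does not explain Theorem 1. If the small term $a_jX_j$ that makes the scores a measurement is removed, no screen size independent of $p$ suffices.

## 4 Nonparametric Classification

We now allow continuous, discrete, and mixed predictors in $[-1,1]$. The benchmark is the oracle of SWW.

### 4.1 Screening for the Oracle's Problem

A *budget set of size* $\tau\ge1$ is a nonempty closed set $\Lambda\subset\{\lambda\ge0:\|\lambda\|_1\le\tau\}$ such that $\lambda\in\Lambda$ implies $\lambda_J\in\Lambda$ for every $J$. Examples are the precision budget $\sum_j\lambda_j\le\tau$ and the square-root budget $\sum_j\lambda_j^{1/2}\le\tau^{1/2}$. Put

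$$R^*(Q)=\min_{\lambda\in\Lambda}R_Q(\lambda),\qquad R^*(Q;B)=\min_{\lambda\in\Lambda}R_Q(\lambda_B).$$

The main tool is the following lemma. It says that a variable with some marginal value at an allocation $\lambda$ acquires a visible covariance after a tiny fraction of $\lambda$ has been spent. The bound does not depend on how many coordinates $\lambda$ involves.

**Lemma 3.** *Let $Q$ be any population, $\tau\ge1$, and $\|\lambda\|_1\le\tau$. Suppose that $D_j(\lambda)\ge\alpha>0$ under $Q$. For $\delta\in(0,1/2]$, put $\kappa=\tau+\log\{1/(\alpha\delta)\}$. Let $\theta$ be uniform on $[0,\theta_0]$, where $0<\theta_0\le\delta/(4\sqrt\kappa)$. If $Q^+\sim K_{\lambda\sin^2\theta}\,Q$, then*

$$\Pr\{|c_j(Q^+)|\le\theta_0^{C\kappa}\}\le\delta.$$

**Theorem 2.** *Let $P$ be any law on $[-1,1]^p\times\{0,1\}$ and $\Lambda$ any budget set of size $\tau$. Let $\varepsilon\in(0,1/2]$ and $Q\sim M_tP$. If*

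$$L\ge\{\tau/(t\varepsilon)\}^{C\{\tau+\log(1/\varepsilon)\}},\tag{3}$$

*then $E\{R^*(Q;B_L(Q))-R^*(Q)\}\le\varepsilon$.*

By Lemma 1(a), $c_j(Q)^2$ is the derivative of the explained variance at $\lambda=0$. A single gradient evaluation therefore finds a set of coordinates that supports a nearly global optimum of the nonconvex problem.

### 4.2 The Largest Usable Budget

In this subsection $Q$ is an arbitrary population, and $\rho(u)=\min(u,1-u)$. Let $Q_n$ be the empirical law of $n$ independent observations from $Q$, and let $\hat\lambda$ minimize $R_{Q_n}$ over $\Lambda$. A new case is measured with precisions $\hat\lambda$ and assigned to class 1 when

$$\sum_{i=1}^n(2Y_i-1)\exp\Big\{-\frac12\sum_{j:\hat\lambda_j>0}\hat\lambda_j(W_j-X_{ij})^2\Big\}>0.\tag{4}$$

This is the kernel classifier of SWW, applied to the contaminated test point. The *regret* of a classifier is its expected misclassification rate minus $R^*(Q)$.

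Let $\gamma$ be the standard normal law on $\mathbb R^p$, and put

$$u(x)=(\sqrt{\lambda_j}\,x_j)_{j\le p},\qquad e_u(v)=\exp(\langle v,u\rangle-|u|^2/2).$$

Estimation error is controlled by

$$\Gamma(\lambda)=\int\Big|\int(1-2y)\,e_{u(x)}(v)\,d(Q_n-Q)(x,y)\Big|\,d\gamma(v).$$

**Lemma 4.** *If $\tau\ge1$ and $z=\sqrt{2\log n}-\sqrt{\tau+1}\ge0$, then*

$$E\sup_{\|\lambda\|_1\le\tau}\Gamma(\lambda)^2\le4e^{-z^2/4}+C\{\tau^2\log(2p)/n\}^{1/3}.$$

**Theorem 3.** *Let $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le\tau_n\}$ with $\tau_n\ge1$. Suppose that $p_n/n\to\infty$ and $\log p_n=o(n/\log^2n)$. If*

$$\sqrt{2\log n}-\sqrt{\tau_n}\to\infty,\tag{5}$$

*then the regret of (4) tends to zero uniformly over all populations. If (5) fails, no classification procedure has this property, even one that sees the test predictors exactly.*

Theorem 3 is a nonparametric counterpart of the persistence theory of Greenshtein and Ritov (2004) for the LASSO. The constant 2 comes from information theory: a total precision $\tau$ can convey $\tau/2$ nats, while the sample can label only $n$ patterns.

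### 4.3 Screened Classifiers

Let $\hat B_L$ index the $L$ largest absolute sample covariances. Computing it takes $O(np)$ operations.

**Corollary 1.** *Let $Q\sim M_tP$, and draw $n\ge L\log(2p)$ observations from $Q$. Use misclassification loss, take $C$ sufficiently large, and take expectations over both $Q$ and the sample.*

*(a) In the setting of Theorem 2, let $L$ satisfy (3). If $\hat\lambda$ is restricted to $\hat B_L$, then (4) has expected error at most $E\,R^*(Q)+\varepsilon$.*

*(b) In the setting of Theorem 1, let $L=\lceil\{s/(t\varepsilon)\}^{Cs}\rceil$. Minimize the training error over all classifiers that use at most $s$ variables from $\hat B_L$. The result has expected error at most $E\min_{|S|\le s}r_Q(S)+\varepsilon$, and it is found in $O(np+nsL^s)$ operations.*

**Note.** For fixed $t$ and $\varepsilon$, part (b) with the smallest allowed $n$ takes time $p^{1+o(1)}$ whenever $s^2\log(2s)=o(\log p)$. For their restricted designs, Kalai and Teng (2008) and Chandrasekaran and Klivans (2025) reach $s=O(\log p)$ in polynomial time. We do not obtain that range for general populations.

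## 5 Summary

After a population with bounded predictors is conditioned on a weak measurement, marginal covariances locate a nearly optimal solution of the nonparametric selection problem. The number of variables that must be kept does not grow with the dimension, whatever the regression function or the dependence among predictors. Separately, condition (5) gives the exact limit on the precision budget in the high-dimensional range of Theorem 3.

The constants in the screening bounds are large, and the theorems do not prescribe a practical screen size. Proposition 1 shows that exponential growth in $s$ is unavoidable for small $t$. It remains open whether the $L^s$ search after screening can be replaced by one that is polynomial in $L$.

## Appendix: Proofs

### A.1 Proof of Lemmas 1 and 2

Hold the other precisions fixed and realize $h_j$ as $\lambda_jX_j$ plus a Brownian motion at time $\lambda_j$. For bounded $f$, put $\mu_f=E\{f(X,Y)\mid h\}$. The filtering equation (Fujisaki, Kallianpur, and Kunita, 1972) states that

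$$d\mu_f=\operatorname{Cov}(f,X_j\mid h)\,d\tilde B,$$

with the same Brownian motion $\tilde B$ for every $f$. By Itô's formula, any polynomial $\Psi$ in finitely many such means satisfies

$$\frac{\partial}{\partial\lambda_j}E\Psi=\frac12E\sum_{f,g}\Psi_{fg}\operatorname{Cov}(f,X_j\mid h)\operatorname{Cov}(g,X_j\mid h),$$

where $\Psi_{fg}$ denotes a second partial derivative. The right side is continuous in $\lambda$. Taking $\Psi=\mu_Y^2$ and $\Psi=(\mu_{YX_j}-\mu_Y\mu_{X_j})^2$ proves (a).

For $\lambda'\le\lambda$, nested measurements make $m_{\lambda'}$ a conditional expectation of $m_\lambda$. Hence $E(m_\lambda-m_{\lambda'})^2=F(\lambda)-F(\lambda')$. Part (b) follows from Jensen's inequality, the assumptions on $\rho$, and (a). Part (c) holds because $E\,R_Q(\lambda)=R_P(a+\lambda)$.

For (d), represent the measurement as $V=u(X)+Z$. Then

$$\partial m_\lambda/\partial v_j=\sqrt{\lambda_j}\operatorname{Cov}(Y,X_j\mid V),\qquad F(\lambda)-F(\lambda_J)=E\operatorname{Var}(m_\lambda\mid V_J).$$

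Given $V_J$, the other coordinates follow a mixture of laws $N(u,I)$ with $|u|^2\le\tau$. We use the argument of Bardet et al. (2018) for such mixtures. By Cauchy–Schwarz,

$$(E_uf-E_{u'}f)^2\le(e^{|u-u'|^2}-1)\operatorname{Var}_uf.$$

The variance under the mixture is therefore at most $e^{4\tau}E\operatorname{Var}_uf$. By the Gaussian Poincaré inequality, this is at most $e^{4\tau}E|\nabla f|^2$. Taking $f=m_\lambda$ proves (d).

For Lemma 2, condition on $\mathbf T=(T_1,\dots,T_p)$ and apply (a):

$$E\Big\{\sum_jc_j(Q)^2\Bigm|\mathbf T\Big\}=\frac1t\int_0^t\sum_jD_j(\mathbf T+v\mathbf 1)\,dv=\frac{F(\mathbf T+t\mathbf 1)-F(\mathbf T)}{t}\le\frac1t.$$

Markov's inequality gives the second assertion. ∎

By Lemma 2, it suffices to prove Theorems 1 and 2 with $A_\eta$ in place of $B_L$ and $2\varepsilon/3$ in place of $\varepsilon$, where $1/\eta$ obeys a bound of the form stated for $L$. One then takes $L\ge3/(t\varepsilon\eta^2)$.

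### A.2 Proof of Theorem 1

The best subset depends on the measurement. We therefore choose it first and then measure a little more.

Let $S$ be a best subset for $Q$. Put $\Delta=t\varepsilon/5$ and $Q^+\sim K_{\Delta\mathbf 1}Q$. This amounts to replacing $T$ by $T+\Delta$, so the laws of $Q^+$ and $Q$ are within $\varepsilon/5$ in total variation.

Make the extra measurement in two stages. First measure the variables outside $S$, obtaining $Q'$. Then measure those in $S$, and put $y_l=\tanh h_l$ for the new scores. The density of $Q^+$ with respect to $Q'$ is

$$\prod_{l\in S}(1+y_lx_l)\big/N(y),$$

where the normalizer satisfies $N(y)\le2^s$. For $j\in S$, the function $q_j(y)=N(y)^2c_j(Q^+)$ is a polynomial of degree at most two in each $y_l$. Its coefficients are determined by $S$ and $Q'$. Define

$$J=\Big\{j\in S:\max_{[-1,1]^S}|q_j|\ge\alpha\Big\},\qquad\alpha=(\varepsilon/10)^{16}(2s)^{-4}.$$

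*Step 1: variables outside $J$ can be dropped.* Work under $Q'$, and measure with any precisions $\lambda$ supported on $S$. The resulting vector $y$ has density $N$ relative to the law it would have if $X$ were uniform on the cube. Write $E_0$ for expectation under that law. For $j\in S\setminus J$, Cauchy–Schwarz and $|c_j|\le1$ give

$$D_j(\lambda)=E_0(Nc_j^2)\le\{E_0(N^2|c_j|)\}^{1/2}\le\sqrt\alpha.$$

By Lemma 1(a), $F(b\mathbf 1_S)-F(b\mathbf 1_J)\le sb\sqrt\alpha$ for every $b>0$.

At precision $b$, the signs of the scores recover $X_S$ except with probability $se^{-b/2}$. Thus $E\{E(Y\mid X_S)^2\}\le F(b\mathbf 1_S)+se^{-b/2}$. Also $F(b\mathbf 1_J)\le E\{E(Y\mid X_J)^2\}$. Taking $b=\alpha^{-1/4}$ and using $e^{-b/2}\le1/b$, we obtain

$$E\{E(Y\mid X_S)-E(Y\mid X_J)\}^2\le2s\alpha^{1/4}=(\varepsilon/10)^4.$$

Hence $r_{Q'}(J)\le r_{Q'}(S)+\varepsilon/5$.

*Step 2: variables in $J$ become visible.* Given $S$, $Q'$, and the measured individual, the $y_l$ are independent. Each is the hyperbolic tangent of a $N(\pm\Delta,\Delta)$ variable, and so has density at most $C/\sqrt\Delta$.

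For a nonzero polynomial $g$ of degree at most two, interpolation at three points shows that

$$\big|\{v\in[-1,1]:|g(v)|\le\beta\max_{[-1,1]}|g|\}\big|\le C\sqrt\beta.$$

Start at a maximizer of $|q_j|$ and replace its coordinates by the $y_l$, one at a time. Except with probability $C\sqrt{\beta/\Delta}$, each replacement retains more than a fraction $\beta$ of the current absolute value.

Take $\beta=c\Delta\varepsilon^2/s^4$. A union bound over $j$ and $l$ gives $J\subset A_\eta(Q^+)$ with probability at least $1-\varepsilon/5$, where

$$\eta=\alpha(\beta/4)^s\ge(t\varepsilon/s)^{Cs}.$$

*Step 3: comparison.* Additional information cannot increase the expected Bayes risk of a subset chosen beforehand. Hence

$$E\,r_{Q^+}(J)\le E\,r_{Q'}(J)\le E\,r_{Q'}(S)+\varepsilon/5\le E\,r_Q(S)+\varepsilon/5.$$

By Step 2, the best subset of $A_\eta(Q^+)$ of size at most $s$ has expected risk under $Q^+$ at most $E\,r_Q(S)+2\varepsilon/5$. That risk is a function of $Q^+$ alone, with values in $[0,1]$. Replacing $Q^+$ by $Q$ therefore costs at most another $\varepsilon/5$. ∎

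### A.3 Proof of Proposition 1

Let $X_1,\dots,X_s$ be independent fair signs, independent of the remaining variables, which we call decoys. Set

$$P(Y=1\mid X)=\tfrac12+\tfrac14X_1\cdots X_s+\tfrac1{16}g,$$

where $g$ is a function of the decoys with $|g|\le1$. Write $\mu_j=\tanh h_j$. Under $Q$, the first $s$ variables achieve error at most $5/16$. Any set of decoys has error at least $7/16-|\mu_1\cdots\mu_s|/4$. So if $B_L$ contains only decoys, the bracket in (2) is at least

$$1/8-|\mu_1\cdots\mu_s|/4.\tag{6}$$

Moreover, $|c_j(Q)|\le\frac14\prod_{l\le s,\,l\ne j}|\mu_l|$ for $j\le s$.

(a) Let $g$ be the average of $4L$ independent fair signs. Given $a$, the $\mu_j$ are independent, and $E(\mu_j^2\mid a)\le2t$ by Lemma 1(a). A decoy has covariance $(1-\mu_j^2)/(64L)$, and $\Pr(\mu_j^2>1/2)\le1/4$. By Markov's inequality, with probability at least $2/3$ there are $L$ decoys with covariance at least $1/(128L)$.

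The probability that one of the first $s$ variables reaches this level is at most $1024L^2s(2t)^{s-1}$, which is at most $1/6$ for small $c$. Thus $B_L$ contains only decoys with probability at least $1/2$. Since $E|\mu_1\cdots\mu_s|\le2t\le1/8$, (6) gives an expected loss of at least $1/32$.

(b) Choose an integer $N\ge\max(L,400/t)$ and put $K=\lfloor\sqrt{Nt}/20\rfloor$. The decoys consist of $N$ identical copies of each of $K$ independent fair signs $G_i$, and $g=\prod_iG_i$. Under $Q$, the $G_i$ are independent with means $\tanh H_i$, where $H_i$ is the sum of the scores of the copies of $G_i$.

Condition on $a$, with $T\ge t/2$. The $H_i$ are independent centered normals with variances in $[Nt/2,2Nt]$. Therefore

$$\Pr(|H_i|\le1)\ge c/\sqrt{Nt},\qquad E(1-|\tanh H_i|)\le2Ee^{-2|H_i|}\le2/\sqrt{Nt}.$$

Let $\mathcal E_i$ be the event that $|H_i|\le1$ and $\sum_{k\ne i}(1-|\tanh H_k|)\le1/5$. Each $\mathcal E_i$ has probability at least $c/\sqrt{Nt}$. They are disjoint because $\tanh1<4/5$, so their union has probability at least $c$.

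On $\mathcal E_i$, all $N$ copies of $G_i$ have absolute covariance at least $(1-\tanh^21)/20>1/48$. Independently, $|\mu_1|,|\mu_2|\le1/16$ with probability at least $c$, and then $|c_1|,|c_2|\le1/64$. On the intersection of these events, $B_L$ contains only decoys and (6) exceeds $1/10$. ∎

### A.4 Proof of Lemma 3

We join the small measurement to the full one along a circle, on which an unnormalized covariance is analytic. Gaussian rotations of this kind appear in Kane (2011). Analyticity is used for a related purpose by Cornacchia et al. (2025).

Let $V=u(X)+Z$ with $X$ drawn from $Q$. With an independent $Z'\sim\gamma$, define

$$V_\theta=V\sin\theta+Z'\cos\theta.$$

This is a measurement with precisions $\lambda\sin^2\theta$. Let $c(\theta)=\operatorname{Cov}(Y,X_j\mid V_\theta)$. The event $\mathcal B=\{c(\pi/2)^2\ge\alpha/2\}$ is determined by $V$ and has probability at least $\alpha/2$.

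Suppose that $\Pr\{|c(\theta)|\le\eta\}>\delta$ for the uniform angle $\theta$. It suffices to show that $\eta\ge\theta_0^{C\kappa}$.

*Step 1: the small measurement is almost independent of $\mathcal B$.* The density $\ell$ of $V$ relative to $\gamma$ satisfies

$$\int\ell^2d\gamma=E\exp\langle u(X),u(X')\rangle\le e^\tau,$$

where $X'$ is an independent copy of $X$. By Jensen's inequality, both the law of $V$ and its law given $\mathcal B$ have relative entropy at most $\tau+2\log(2/\alpha)\le2\kappa$ with respect to $\gamma$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975), in its equivalent form as entropy decay, states that passing from $V$ to $V_\theta$ multiplies this relative entropy by at most $\sin^2\theta$. By Pinsker's inequality, conditioning on $\mathcal B$ changes the law of $V_\theta$ by at most $2\theta_0\sqrt\kappa\le\delta/2$ in total variation, for every $\theta\le\theta_0$.

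Let $\omega(V,Z')$ be the fraction of $[0,\theta_0]$ on which $|c(\theta)|\le\eta$. We have shown that $E(\omega\mid\mathcal B)\ge\delta/2$. Consequently,

$$\Pr(\mathcal B,\ \omega\ge\delta/4)\ge\alpha\delta/8.\tag{7}$$

*Step 2: a bounded analytic function.* The likelihood of $x$ given $V_\theta$ is

$$k_\theta(x)=\exp\{\sin\theta\,\langle V_\theta,u(x)\rangle-\tfrac12\sin^2\theta\,|u(x)|^2\},$$

an entire function of $\theta$. On the strip $|\operatorname{Im}\theta|\le4$, both $|k_\theta(x)|$ and its reciprocal are at most

$$\exp\big[\cosh^2(4)\,\{|\langle V,u(x)\rangle|+|\langle Z',u(x)\rangle|+\tau\}\big].$$

Let $G$ be the integral of this bound over $x$ under $Q$. Gaussian exponential moments give $EG\le e^{C\tau}$. By (7) and Markov's inequality, there is an outcome $(V,Z')$ in $\mathcal B$ with $\omega\ge\delta/4$ and $G\le9e^{C\tau}/(\alpha\delta)\le e^{C\kappa}$. Fix it, and put

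$$f(\theta)=\frac1{2G^2}\iint(y-y')(x_j-x_j')\,k_\theta(x)k_\theta(x')\,dQ(x,y)\,dQ(x',y').$$

Then $|f|\le1$ on the strip. For $\theta\in[0,\pi/2]$,

$$f(\theta)=c(\theta)\Big(\int k_\theta\,dQ\Big)^2\Big/G^2,\qquad G^{-1}\le\int k_\theta\,dQ\le G.$$

Thus $|f(\pi/2)|\ge\sqrt{\alpha/2}\,G^{-4}\ge e^{-C_1\kappa}$ for an absolute constant $C_1$. In addition, $|f|\le\eta$ on a subset of $[0,\theta_0]$ of measure at least $\delta\theta_0/4$.

*Step 3: interpolation.* Let $d$ be the least integer with $2^{-d}\le e^{-C_1\kappa}/2$, so that $d\le C\kappa$. The subset just found contains $d$ points separated by at least $w=\delta\theta_0/(8d)$. Cauchy's estimate gives $|f^{(d)}|/d!\le4^{-d}$ on the real line, where $f$ is real. Lagrange interpolation at the $d$ points, with remainder, yields

$$e^{-C_1\kappa}\le|f(\pi/2)|\le d\,\eta\,(2/w)^{d-1}+2^{-d}.$$

Since $\theta_0\le1/8$, $\delta\ge\theta_0$, and $\kappa\le\theta_0^{-2}$, we have $w/2\ge\theta_0^C$. It follows that $\eta\ge\theta_0^{C\kappa}$. ∎

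### A.5 Proof of Theorem 2

Set

$$\Delta=\frac t{\lceil6/\varepsilon\rceil},\qquad\delta=\frac{(\varepsilon/12)^4}\tau,\qquad\alpha=\delta e^{-4\tau},\qquad\theta_0=\min\Big\{\frac\delta{4\sqrt\kappa},\Big(\frac{\varepsilon\Delta}{6\tau}\Big)^{1/2}\Big\}.$$

Take $\kappa$ and $\eta=\theta_0^{C\kappa}$ from Lemma 3. Then $\kappa\le C\{\tau+\log(1/\varepsilon)\}$ and $\theta_0\ge(t\varepsilon/\tau)^C$, so $1/\eta$ has the required size.

Write $T_j=T_j^-+\xi_j$, where $T_j^-$ is $T_j$ rounded down to a multiple of $\Delta$. The vector $\xi$ is uniform on $[0,\Delta]^p$ and independent of $a^-=(T+T_j^-)_j$. Construct, in order,

$$Q^-\sim K_{a^-}P,\qquad Q\sim K_\xi Q^-,\qquad Q^+\sim K_{\lambda\sin^2\theta}\,Q.$$

Here $\lambda$ is a measurably chosen minimizer of $R_{Q^-}$ over $\Lambda$, and $\theta$ is an independent uniform variable on $[0,\theta_0]$. Note that $Q\sim M_tP$.

*Step 1: the allocation chosen early remains nearly optimal.* Let $Q''\sim K_{\Delta\mathbf 1-\xi}Q$, whose total precision is $a^-+\Delta\mathbf 1$. Shifting $T$ shows that the laws of $Q''$ and $Q^-$ are within $\Delta/t\le\varepsilon/6$ in total variation. Two applications of Lemma 1(c) give

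$$E\,R_Q(\lambda)\le E\,R^*(Q^-)\le E\,R^*(Q'')+\varepsilon/6\le E\,R^*(Q)+\varepsilon/6.$$

*Step 2: variables of negligible marginal value can be dropped.* Let $J=\{j:D_j(\lambda)\ge\alpha\}$, computed under $Q$. By Lemma 1(b) and (d),

$$R_Q(\lambda_J)\le R_Q(\lambda)+2(\tau e^{4\tau}\alpha)^{1/4}=R_Q(\lambda)+\varepsilon/6.$$

*Step 3: the remaining precision lies mostly on visible variables.* Put $A=A_\eta(Q^+)$. Lemma 3, applied conditionally on $(Q^-,Q)$, gives $E\sum_{j\in J\setminus A}\lambda_j\le\tau\delta$. Since $\lambda_{J\cap A}\in\Lambda$, Lemma 1(b), Lemma 1(c), and Jensen's inequality yield

$$E\,R^*(Q^+;A)\le E\,R_{Q^+}(\lambda_J)+2(\tau\delta)^{1/4}\le E\,R_Q(\lambda_J)+\varepsilon/6\le E\,R^*(Q)+\varepsilon/2.$$

*Step 4: the last measurement barely changes the law.* Given $(Q^-,\theta)$, the vector $\lambda\sin^2\theta$ is fixed. The population $Q^+$ arises from $Q^-$ by using precisions $\xi+\lambda\sin^2\theta$ in place of $\xi$. This shift changes the uniform law of $\xi$ by at most

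$$\sum_j\lambda_j\sin^2\theta/\Delta\le\tau\theta_0^2/\Delta\le\varepsilon/6$$

in total variation. The same bound therefore holds for the laws of $Q^+$ and $Q$. Hence $E\,R^*(Q;A_\eta(Q))\le E\,R^*(Q)+2\varepsilon/3$. ∎

### A.6 Proof of Lemma 4 and Theorem 3

For a fixed allocation we use the truncation argument from channel resolvability (Han and Verdú, 1993); see Goldfeld et al. (2020) for related bounds on smoothed empirical measures. Uniformity comes from random rounding, in the manner of Maurey.

Fix $\lambda$ with $\|\lambda\|_1\le\tau+1$, and put

$$b=(\tau+1)/2+z\sqrt{\tau+1}=\log n-z^2/2.$$

Split $e_u$ according to whether it exceeds $e^b$. The lower part has squared $L^2(\gamma)$ norm at most $e^b$, so it contributes at most $(e^b/n)^{1/2}$ to $E\Gamma(\lambda)$. The upper part has integral $\Pr(|u|^2/2+|u|Z_1>b)\le\Pr(Z_1>z)$, and contributes at most twice this amount. Hence $E\Gamma(\lambda)\le2e^{-z^2/4}$.

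Changing one observation changes $\Gamma(\lambda)$ by at most $2/n$. Let $\mathcal N$ consist of the allocations with total at most $\tau+1$ whose entries are multiples of $w>0$. Then $|\mathcal N|\le(p+1)^{(\tau+1)/w}$. The bounded differences inequality gives

$$E\max_{\mathcal N}\Gamma\le2e^{-z^2/4}+C\{\tau\log(2p)/(wn)\}^{1/2}.\tag{8}$$

Now fix the sample. Draw $(X,Y)$ from $Q_n$ or $Q$ with equal probabilities, and define a new response to be $1-2Y$ or $2Y-1$, respectively. For this law, $\Gamma(\lambda)=2E|m_\lambda|$. Thus $\Gamma^2/4\le F\le\Gamma/2$.

Given $\|\lambda\|_1\le\tau$, round its entries independently and without bias to adjacent multiples of $w$, obtaining $\tilde\lambda$. The rounding variances sum to at most $w\tau$. Lemma 1(a), applied one coordinate at a time, gives $F(\lambda)\le EF(\tilde\lambda)+Cw\tau$. By Chebyshev's inequality, $\Pr(\tilde\lambda\notin\mathcal N)\le w\tau$. Therefore

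$$\sup_{\|\lambda\|_1\le\tau}\Gamma(\lambda)^2\le2\max_{\mathcal N}\Gamma+Cw\tau.$$

Combining this with (8) and choosing $w\tau=\{\tau^2\log(2p)/n\}^{1/3}$ proves Lemma 4.

*Sufficiency of (5).* A rule $g(V)\in\{0,1\}$ has error

$$E_QY+\int g(v)\,E_Q\{(1-2Y)e_{u(X)}(v)\}\,d\gamma(v).$$

The allocation $\hat\lambda$ and rule (4) jointly minimize this expression with $Q_n$ in place of $Q$. Their true error therefore exceeds the best attainable over the allowed allocations by at most $2\sup\Gamma$. Under (5), we have $z\to\infty$ and eventually $\tau_n\le2\log n$. Lemma 4 now gives the result.

*Necessity of (5).* Suppose that $\sqrt{\tau_n}\ge\sqrt{2\log n}-x$ along a subsequence, for some finite $x$. Put $\pi_0=\Pr(Z_1>x+1)$ and fix $K>2/\pi_0$. Let $M$ be a power of two in $[Kn,2Kn)$. Eventually $M\le p_n$.

Let $X$ be uniform on the rows of an $M\times M$ Hadamard matrix, padded with constant coordinates. Assign each row an independent fair label. The sample reveals at most $n$ labels, so every procedure has error at least $(1-1/K)/2$, averaged over the labelings.

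Give each Hadamard coordinate precision $\tau_n/M$. The vectors $u(x)$ are then orthogonal, with length $\sqrt{\tau_n}$. Maximum likelihood identifies the row with probability

$$\pi_n=\Pr\Big(\sqrt{\tau_n}+Z_1>\max_{2\le i\le M}Z_i\Big).$$

The maximum is at most $\sqrt{2\log n}+1$ with probability tending to one, so $\liminf\pi_n\ge\pi_0$. Reporting the label of the decoded row gives average error $(1-\pi_n)/2$. For some labeling, the regret is therefore at least $(\pi_n-1/K)/2\ge\pi_0/4-o(1)$. ∎

### A.7 Proof of Corollary 1

Take $\eta$ from Section A.5 for (a), or from Section A.2 for (b), with accuracy $\varepsilon/4$. When $C$ is large, Lemma 2 gives $|A_{\eta/2}(Q)|\le L$ except with probability $\varepsilon/4$. By Hoeffding's inequality, all sample covariances are within $\eta/4$ of their population values except with probability $\varepsilon/4$.

Outside these two exceptional events, every variable in $A_\eta$ outranks every variable outside $A_{\eta/2}$. Hence $A_\eta\subset\hat B_L$.

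It remains to bound the expected estimation error by $\varepsilon/4$. In (a), it is at most $2E\sup\Gamma$, and Lemma 4 applies because $n\ge2^{C\{\tau+\log(1/\varepsilon)\}}\log(2p)$. In (b), there are at most $p^s2^{2^s}$ classifiers that use at most $s$ variables. Hoeffding's inequality bounds the estimation error by a constant multiple of $\{(2^s+s\log p)/n\}^{1/2}$, which is small enough. Both bounds are uniform over all $p$ variables, so the same sample may be used for screening and fitting.

Finally, the search in (b) examines at most $L^s$ subsets. Each requires $O(ns)$ operations to take majority votes in its cells. ∎
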